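\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\divergence}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title{Loss of Rectilinearity under Mean Curvature Flow with Rectilinear Anisotropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell^1$-anisotropic Rudin-Osher-Fatemi model preserves piecewise constancy on rectilinear grids. Hence the cubic crystalline curvature of a rectilinear polytope is piecewise constant, which suggests that under mean curvature flow its facets merely break into smaller ones. We show that this is never the case for unions of concentric boxes in general position in $\R^3$. Either the curvature is constant on every facet, or the evolving set fails to be rectilinear at all small positive times. We also prove loss of rectilinearity for an open set of unions of two boxes in every dimension $n\ge3$, and we give an explicit solution with curved faces.
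\end{abstract}

\section{Introduction}

We study the evolution of sets $E(t)\subset\R^n$ according to the law
\begin{equation}\label{eq:flow}
V=-\|\nu\|_{\ell^1}\,\kappa .
\end{equation}
Here $V$ is the velocity along the outer normal $\nu$, and $\kappa$ is the crystalline curvature associated to $J(u)=\int\|\nabla u\|_{\ell^1}dx$. The Wulff shape is a cube. This flow is the limit, as $h\to0$, of repeatedly minimizing the Rudin-Osher-Fatemi (ROF) functional $\frac12\|u-f\|_{L^2}^2+hJ(u)$, with $f$ the signed distance to the current set, and passing to $\{u\le0\}$ \cite{Cha,CMP}.

If $f$ is piecewise constant on a rectilinear grid, then the ROF minimizer $u_h$ is piecewise constant on the same grid. This is due to \L{}asica, Moll and Mucha \cite{LMM} in the plane and to Kirisits, Setterqvist and Scherzer \cite{KSS} in all dimensions. The curvature of a facet of a rectilinear polytope is a limit of quotients $(f-u_h)/h$ for such an $f$ in $n-1$ variables, so it is piecewise constant too. To first order, therefore, every facet moves as a whole or breaks into finitely many rectilinear pieces. Our question is \emph{for which polytopes this first order picture describes the actual flow}.

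In the plane it does, because edges move without breaking \cite{AT}. Motions of polyhedra with unbroken facets were studied in \cite{GGM}. Bellettini, Novaga and Paolini \cite{BNP} constructed a rigorous example for the cube in which a facet breaks and the set stays rectilinear. Their second example, with a hexagonal prism as Wulff shape, suggests that curved faces can form, because there the curvature varies continuously on part of a facet. That mechanism is excluded for rectilinear polytopes. Nevertheless, Po\v z\'ar \cite{Poz} reports a numerical experiment in which a facet of an axis-aligned shape bends under the cubic anisotropy. We know of no proof of this phenomenon, and of no criterion for it. See \cite{GP} for a survey.

Our main result, Theorem \ref{thm:main}, answers the question for unions of any number of concentric boxes in $\R^3$ with pairwise distinct side lengths. Such a set stays rectilinear for a short time if and only if the curvature is constant on each facet. In this class, \emph{breaking always destroys rectilinearity}. Theorem \ref{thm:loss} also gives an open set of examples in every dimension $n\ge3$, and Theorem \ref{thm:explicit} exhibits a solution which is not a polytope of any kind. In contrast to the ROF model, the flow cannot be computed exactly by tracking finitely many facets.

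The reason is that the grid moves. A facet breaks along the plane of an adjacent wall, but the wall retreats faster than the newly created step can follow. So the facet has to break again at every instant. To prove this we write the curvature as a sum of unit masses carried by axis-parallel segments in the boundary. Integration along these segments yields barriers for \eqref{eq:flow}. The idea of constructing vector fields one coordinate line at a time is borrowed from \cite{KSS}.

Section \ref{sec:prelim} classifies the facets and recalls the notion of solution. Section \ref{sec:main} develops the barriers and then proves the three theorems. Section \ref{sec:conclusion} summarizes the argument and its limits.

\section{Mathematical preliminaries}\label{sec:prelim}

\subsection{Centred polytopes}

Throughout $n\ge3$, distances are measured in the $\ell^\infty$-norm, $\one=(1,\dots,1)$ and $|x|=(|x_1|,\dots,|x_n|)$. Inequalities between vectors are meant componentwise. A set is \emph{rectilinear} if, up to a null set, it is a finite union of axis-parallel boxes. It is \emph{centred} if, together with $x$, it contains all $y$ with $|y|\le|x|$.

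For $\gamma\in(0,\infty)^n$ and nonempty compact $\cC\subset(0,\infty)^n$ let
$$B(\gamma)=\{x:|x|\le\gamma\},\qquad B(\cC)=\bigcup_{\gamma\in\cC}B(\gamma).$$
The elements of $\cC$ are called \emph{corners}. If $\cC$ is finite, then $B(\cC)$ is a \emph{centred polytope}. It is \emph{in general position} if none of its boxes contains another and all the numbers $\gamma_i$, $\gamma\in\cC$, $1\le i\le n$, are distinct.

Let $n=3$ and assume general position. For $b\in\cC$ put
$$\cH=\{\gamma\in\cC:\gamma_3>b_3\},\qquad m_i=\max_{\gamma\in\cH}\gamma_i\quad(i=1,2).$$
The \emph{facet} $F$ of $b$ orthogonal to $e_3$ is the rectangle $(-b_1,b_1)\times(-b_2,b_2)\times\{b_3\}$ minus the boxes $B(\gamma)$, $\gamma\in\cH$. We regard it as a planar set. Its edges on the boundary of the rectangle are \emph{convex}, the others are \emph{concave}. Facets in the other directions are defined in the same way.

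After exchanging the first two axes if necessary, $F$ has one of the following types, see Figure \ref{fig:types}. In the last three rows $a\in\cH$ is the corner with $a_2=m_2$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
type & condition & value $v$\\ \hline
cap & $\cH=\emptyset$ & $1/b_1+1/b_2$\\
terrace & $m_1>b_1$, \ $m_2>b_2$ & $0$\\
strip & $m_2<b_2$, \ $a_1>b_1$ & $1/b_1$\\
frame & $m_2<b_2$, \ $a_1=m_1<b_1$ & $(b_1+b_2-a_1-a_2)/(b_1b_2-a_1a_2)$\\
pocket & $m_2<b_2$, \ $a_1<\min\{m_1,b_1\}$ &
\end{tabular}
\end{center}
A frame is \emph{balanced} if $a_1<b_2$ and $a_2<b_1$, that is, if its hole still fits into the outer rectangle after a quarter turn.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.55]
\foreach \x in {0,5,10,15} \draw[fill=black!10] (\x,0) rectangle (\x+3,3);
\fill[black!50] (0,0) rectangle (1,3.5);
\fill[black!50] (0,0) rectangle (3.5,1);
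\fill[black!50] (5,0) rectangle (8.5,1.5);
\fill[black!50] (10,0) rectangle (11.2,1.8);
\fill[black!50] (15,0) rectangle (16,2);
\fill[black!50] (15,0) rectangle (18.5,0.8);
\end{tikzpicture}
\caption{A terrace, a strip, a frame and a pocket in the positive quadrant. The facet is light and the higher boxes are dark.}
\label{fig:types}
\end{figure}

The curvature of $F$ is the divergence of least $L^2$-norm among fields $z:F\to[-1,1]^2$ with outer normal trace $1$ on convex edges and $-1$ on concave edges \cite{BNP2}. These traces fix the mean of $\divergence z$. Hence the curvature is constant if and only if some such field has constant divergence. In this case $F$ is called \emph{calibrable}.

\begin{lemma}\label{lem:facets}
Caps, terraces, strips and balanced frames are calibrable with curvature $v$. Pockets and unbalanced frames are not calibrable.
\end{lemma}
\begin{proof}
Define $(g_1,g_2)$ to be $(1/b_1,1/b_2)$ on a cap, $(0,0)$ on a terrace and $(1/b_1,0)$ on a strip. On a balanced frame let
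\begin{equation}\label{eq:frame}
(g_1,g_2)=\begin{cases}
(v,0), & |x_1|<a_1,\\
(0,v), & |x_2|<a_2,\\
(b_2-a_1,\;b_1-a_2)/(b_1b_2-a_1a_2), &\text{otherwise.}
\end{cases}
\end{equation}
In each case $g_i\ge0$ and $g_1+g_2=v$. Almost every line parallel to $e_i$ that meets $F$ does so in one of two ways. Either the intersection is a single segment, and $g_i$ has integral $1$ over each half of it. Then we put $z_i=\int_0^{x_i}g_i$. Or it consists of two segments on which $g_i=0$, and we put $z_i=\sgn x_i$. The field $z$ has the required bounds and traces, and $\divergence z=v$.

For a pocket, the total flux through $\partial F$ is $4(b_2-m_2)+4(b_1-m_1)^+>0$. Among the $\gamma\in\cH$ with $\gamma_1>a_1$ take the one with the largest $\gamma_2$. The rectangle $(a_1,\min\{\gamma_1,b_1\})\times(\gamma_2,a_2)$ lies in $F$, and its left and lower sides lie on concave edges. The flux out of it is therefore at most $0$, so the divergence cannot be constant.

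For a frame, a constant divergence must equal $v$. The flux out of $(a_1,b_1)\times(-a_2,a_2)$ is at most $2(b_1-a_1)$. Hence $v\le1/a_2$, which is equivalent to $a_2\le b_1$. Likewise $a_1\le b_2$. By general position the frame is balanced.
\end{proof}

\subsection{The $\ell^1$-anisotropic mean curvature flow}

We use the weak solutions of Chambolle, Morini and Ponsiglione \cite[Def.~2.1]{CMP}. Let $E\subset\R^n\times[0,\infty)$ be closed, with sections $E(t)$ which are left continuous in the Kuratowski sense and stay empty once they are empty. Put $d(x,t)=\dist(x,E(t))$. Then $E$ is a \emph{supersolution} if, outside $E$ and before extinction,
$$\partial_td\ge\divergence z$$
in the sense of distributions, for some $z$ with $\|z\|_{\ell^\infty}\le1$ and $z\cdot\nabla d=\|\nabla d\|_{\ell^1}$ a.e. Here $\divergence z$ must be a Radon measure whose positive part has bounded density on each set $\{d\ge\delta\}$, $\delta>0$. This notion is invariant under restarting at a later time, under making the sections empty after some time, and under the scaling $(x,t)\mapsto(\lambda x,\lambda^2t)$.

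Let $E^*$ be the closure of the complement of $E$. We call $E$ a \emph{flow of} $E_0$ if $E$ and $E^*$ are supersolutions, $E(0)\subset E_0$ and $E^*(0)\cap\operatorname{int}E_0=\emptyset$.

\begin{theorem}[{\cite[Thm.~3.3 and Sec.~4]{CMP}}]\label{thm:cmp}\leavevmode
\begin{enumerate}
\item[(i)] If the sections of two supersolutions have positive distance at $t=0$, then they have positive distance at all times.
\item[(ii)] Let $u_0$ be bounded and uniformly continuous. For all but countably many $\lambda$, the ROF scheme started from $\{u_0\le\lambda\}$ converges to a flow of this set, in the Kuratowski sense in space-time.
\end{enumerate}
\end{theorem}

One step of the scheme replaces a compact set with signed distance $f$ by $\{u\le0\}$. The function $u$ is continuous, and each $\{u\le\mu\}$ is, up to a null set, the largest minimizer of
\begin{equation}\label{eq:atw}
A\mapsto hJ(\chi_A)+\int_A(f-\mu)\,dx,
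\end{equation}
where $\chi_A$ is the indicator function of $A$; see \cite{CC} and \cite[Sec.~4.1]{CMP}. The next lemma combines standard scaling and symmetrization arguments.

\begin{lemma}\label{lem:flow}
A centred polytope $E_0$ has exactly one flow $E$. Its sections are centred, and
\begin{equation}\label{eq:scaling}
\dist\big(\lambda E(t),E^*(\lambda^2t)\big)>0\qquad\text{for }0<\lambda<1,\ t\ge0.
\end{equation}
\end{lemma}
\begin{proof}
The sublevel sets of $\min\{2,\min_\gamma\max_i|x_i|/\gamma_i\}$ at levels $\lambda\in(0,2)$ are the dilates $\lambda E_0$. Theorem \ref{thm:cmp}(ii) and scaling give a flow $E$. For $\lambda<1$ the set $\lambda E_0$ has positive distance from the complement of $E_0$. So Theorem \ref{thm:cmp}(i) shows that $\lambda\tilde E(t)$ has positive distance from $E^*(\lambda^2t)$, for any two flows $E,\tilde E$ of $E_0$. This proves \eqref{eq:scaling}. Letting $\lambda\to1$ gives $\tilde E\subset E$, hence uniqueness.

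The signed distance $f$ to a centred set is even in $x_i$ and nondecreasing in $|x_i|$. Thus Steiner symmetrization about $\{x_i=0\}$ does not increase the integral in \eqref{eq:atw}. Nor does it increase any term of $J(\chi_A)=\sum_j\int|\partial_j\chi_A|$. For $j=i$ this is clear on each line. For $j\ne i$ it holds because symmetrization is an $L^1$-contraction commuting with translations along $e_j$. Since volume is preserved, the largest minimizer equals its symmetral. Hence the continuous function $u$ is even in $x_i$ and nondecreasing in $|x_i|$, and $\{u\le0\}$ is centred. This property passes to Kuratowski limits.
\end{proof}

\section{Rulings and barriers}\label{sec:main}

From now on $E$ is the flow of a centred polytope $E_0$. For nonempty compact $\cC\subset(0,\infty)^n$ define
$$D(x)=\min_{\gamma\in\cC}\max_i\,(x_i-\gamma_i),\qquad\Sigma=\{D=0\}.$$
Thus $\Sigma$ is the boundary of the union of the orthants $\{x\le\gamma\}$. The function $D$ is nondecreasing in each variable, and $D(x+r\one)=D(x)+r$. The signed distance to $B(\cC)$ is $D(|x|)$. Outside $B(\cC)$ this is immediate. Inside it follows because $x+[-r,r]^n\subset B(\cC)$ if and only if $|x|+r\one\in B(\cC)$.

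We identify functions on $\Sigma$ with their extensions to $\R^n$ that are constant in the direction $\one$. ``Almost everywhere'' refers to Lebesgue measure, so that edges of $\Sigma$ can be ignored.

An \emph{$i$-ruling} is a maximal half-line $\{\xi-se_i:s\ge0\}$ contained in $\Sigma$. The $i$-th coordinate $\ell$ of its endpoint is its \emph{length}. A \emph{loading} is a family of bounded Borel functions $g_1,\dots,g_n\ge0$ on $\Sigma$ such that $g_i$ vanishes off the $i$-rulings and
$$\int_0^\ell g_i\,d\xi_i=1\qquad\text{on every $i$-ruling.}$$
Unless stated otherwise we use the \emph{uniform} loading $g_i=1/\ell$. It is bounded, since $\ell\ge\min_{\cC}\gamma_i$.

Let $\cC(t)$, $0\le t\le T$, be Lipschitz in the Hausdorff distance. Then $D$ is Lipschitz in $(x,t)$, and $\Sigma(t)$ moves with velocity $-w\one$, where $w=\partial_tD$ is the \emph{speed}. On a face in $\{\xi_j=\gamma_j(t)\}$ we have $w=-\gamma_j'$. The family $A(t)=B(\cC(t))$ is an \emph{inner barrier} if $w\ge\sum_ig_i$ a.e., for loadings that are jointly measurable and uniformly bounded. It is an \emph{outer barrier} if $w\le\sum_ig_i$ a.e.

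\begin{lemma}\label{lem:barrier}
Let $s\ge0$. If $A$ is an inner barrier and $A(0)\subset E(s)$, then $A(t)\subset E(s+t)$ for $0\le t\le T$. If $A$ is an outer barrier and $A(0)\supset E(s)$, then $A(t)\supset E(s+t)$ for $0\le t\le T$.
\end{lemma}
\begin{proof}
Fix $t$ and a line parallel to $e_i$. The function $D_i(x)=\min_\gamma\max_{j\ne i}(x_j-\gamma_j)$ is constant on this line and $D_i\le D$. Equality holds exactly for $x_i\le D_i+\ell$, where $\ell$ is the largest $\gamma_i$ among the corners attaining $D_i$. For these $x_i$ the point $x-D(x)\one$ runs through an $i$-ruling of length $\ell$. For larger $x_i$ it lies on no $i$-ruling. Consequently the integral along the line
$$\zeta_i(x)=\int_{D_i}^{\max\{x_i,D_i\}}g_i$$
takes values in $[0,1]$ and equals $1$ wherever $\partial_iD>0$.

Put $d(x)=D(|x|)$ and $z_i(x)=\sgn(x_i)\zeta_i(|x|)$. Then $\|z\|_{\ell^\infty}\le1$ and $z\cdot\nabla d=\|\nabla d\|_{\ell^1}$ a.e. By Fubini's theorem,
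$$\partial_iz_i=g_i(|x|)\,\chi_{\{|x_i|>D_i(|x|)\}}+\mu_i,$$
where the measure $\mu_i\ge0$ comes from the jump at $x_i=0$. It is carried by $\{x_i=0,\ D_i(|x|)<0\}$, which is a subset of $\{d<0\}$. In $\{d<0\}$ the indicator function equals $1$. Therefore
$$0\le\divergence z\le\sum_ig_i(|x|)\ \text{ in }\{d>0\},\qquad\divergence z\ge\sum_ig_i(|x|)\ge0\ \text{ in }\{d<0\}.$$
For an inner barrier it follows that $\{d\le0\}$ is a supersolution. For an outer barrier $\{d\ge0\}$ is one, with the field $-z$.

In the first case let $\lambda<1$. By \eqref{eq:scaling}, $\lambda A(0)$ has positive distance from $E^*(\lambda^2s)$. Theorem \ref{thm:cmp}(i) gives $\lambda A(t)\subset E(\lambda^2(s+t))$. In the second case let $\lambda>1$. Then $E(s)$ has positive distance from the complement of $\lambda A(0)$, and we get $E(s+t)\subset\lambda A(t/\lambda^2)$. In both cases let $\lambda\to1$.
\end{proof}

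\begin{remark}\label{rem:monotone}
A centred polytope at rest is an outer barrier, and every nonempty compact centred set is an intersection of centred polytopes. Hence $E(t)\subset E(s)\subset E_0$ for $s\le t$.
\end{remark}

For $p,q\in(0,\infty)^n$ we say that $q$ \emph{shields} $p$ in direction $i$ if $q_l>p_l$ for all $l\ne i$. Shielded directions do not contribute to the speed.

\begin{lemma}\label{lem:shield}
Let $I\subset\{1,\dots,n\}$ and let $p:[s,t]\to(0,\infty)^n$ be a $C^1$ curve with $p(s)\in E(s)$ and
\begin{equation}\label{eq:shield}
p_j'\le-\sum_{i\notin I\cup\{j\}}\frac1{p_i},\qquad1\le j\le n.
\end{equation}
Suppose that for all $r\in[s,t)$ and $i\in I$ some point of $E(r)$ shields $p(r)$ in direction $i$. Then $p(t)\in E(t)$.
\end{lemma}
\begin{proof}
As $E$ is closed, there is a largest $r$ with $p(r)\in E(r)$. Suppose $r<t$. Choose a shielding point $q\in E(r)$ for each $i\in I$ and move it by $q_j'=-\sum_{l\ne j}1/q_l$. For a short time these points continue to shield $p$. Let $\cC$ consist of them and $p$. Since $E(r)$ is centred, $B(\cC(r))\subset E(r)$.

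At almost every point of $\Sigma$ there are $\gamma\in\cC$ and $j$ with $\xi\le\gamma$, $\nabla D=e_j$ and $w=-\gamma_j'$. There $g_j=0$. An $i$-ruling through $\xi$ has length at least $\gamma_i$, so $g_i\le1/\gamma_i$. If $\gamma=p$ and $i\in I$, then $D(\xi-\rho e_i)<0$ for large $\rho$ because of the shielding point, so $g_i=0$. Thus $B(\cC)$ is an inner barrier, and Lemma \ref{lem:barrier} contradicts the choice of $r$.
\end{proof}

Taking $I=\emptyset$ shows that every corner of $E_0$ is within distance $O(t)$ of $E(t)$. This will supply most of the shielding points. The following theorem is the central step.

\begin{theorem}\label{thm:loss}
Suppose that the centred polytope $E_0=B(\cC)$ satisfies one of the following conditions.
\begin{enumerate}
\item[(P)] $n=3$, $E_0$ is in general position, and one of its facets is a pocket.
\item[(F)] There are $a,b\in\cC$ with $a_n>b_n$, $a_i<b_i$ for $i<n$, and
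$$\frac1{b_1}>\sum_{i=2}^{n-1}\frac1{a_i}.$$
Every other corner $\gamma$ satisfies either $\gamma_n<b_n$, or $\gamma_i\le a_i$ for all $i<n$.
\end{enumerate}
Then there is $T>0$ such that $E(t)$ is not rectilinear for any $t\in(0,T]$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:foot} below derives the conclusion from the existence of a curve which follows the foot of a retreating wall. Lemma \ref{lem:P} constructs this curve under (P), and Lemma \ref{lem:F} does so under (F).
\end{proof}

Write $\sigma(x)=\sum_{i\ne2,n}1/x_i$. The letter $R$ denotes a constant larger than all other coordinates that occur.

\begin{lemma}\label{lem:foot}
Let $p$ map $[0,T]$ into a compact subset of $(0,\infty)^n$, and let $\delta,M,c>0$. Suppose that for all $s<t$ in $[0,T]$
\begin{enumerate}
\item[(a)] $p(t)\in E(t)$, and a fixed point of $E(T)$ shields $p(t)$ in direction $n$;
\item[(b)] $E(t)$ has no point with $x_2>p_2(t)$ and $x_n>p_n(t)$;
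\item[(c)] $p_2(t)\le p_2(s)-(t-s)\big(\sigma(p(s))+\delta\big)$;
\item[(d)] $0\le p_n(s)-p_n(t)<(t-s)/M$ and $p_n(t)>c$, and $E_0$ has no point with $x_1>M$ and $x_n>c$.
\end{enumerate}
Then $E(t)$ is not rectilinear for any $t\in(0,T]$.
\end{lemma}
\begin{proof}
Assume that $E(t)$ is rectilinear. Then the monotone function
$$K(y)=\esssup\{x_2:x\in E(t),\ x_n>y\},\qquad y<p_n(t),$$
takes finitely many values. So it equals a constant $K_0$ on some interval $(p_n(t)-\eta,p_n(t))$.

We first bound $K_0$ from below. Let $s=t-\tau$ with $\tau>0$ small. Let $\tilde p$ solve \eqref{eq:shield} with equality, with $I=\{n\}$ and $\tilde p(s)=p(s)$. By (a), Remark \ref{rem:monotone} and Lemma \ref{lem:shield} we have $B(\tilde p(t))\subset E(t)$. Since $\tilde p_n(t)\ge p_n(t)-O(\tau)$, it follows for small $\tau$ that
\begin{equation}\label{eq:lower}
K_0\ge\tilde p_2(t)=p_2(s)-\tau\sigma(p(s))-O(\tau^2).
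\end{equation}

For the upper bound take $r\in(s,t)$ close to $t$, and for $0\le\rho\le t-r$ consider
$$A(\rho)=B\big(M,p_2(r)-\tfrac\rho M,R,\dots,R\big)\cup B\big(M,R,\dots,R,p_n(r)-\tfrac\rho M\big)\cup B(R,\dots,R,c).$$
By (b) and (d), $E(r)\subset A(0)$. The two moving faces lie above height $c$ and are covered by $1$-rulings of length $M$. So $A$ is an outer barrier. Hence $E(t)$ has no point with $x_2>p_2(r)$ and $x_n>p_n(r)-(t-r)/M$. The latter height is less than $p_n(t)$ by (d). Therefore $K_0\le p_2(r)$. Applying (c) and letting $r\to t$ we obtain
\begin{equation}\label{eq:upper}
K_0\le p_2(s)-\tau\sigma(p(s))-\tau\delta .
\end{equation}
For small $\tau$ this contradicts \eqref{eq:lower}.
\end{proof}

\begin{lemma}\label{lem:P}
Under (P) the hypotheses of Lemma \ref{lem:foot} can be satisfied, after a permutation of the axes.
\end{lemma}
\begin{proof}
Let $a,b,\cH,m_1$ be as in the definition of a pocket. Fix $L$ with $a_1<L<\min\{m_1,b_1\}$, and let $k_0<a_2$ be the largest second coordinate in $\cH\setminus\{a\}$. Define
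$$k(t)=\sup\{x_2:x\in E(t),\ x_3>b_3\},\qquad p(t)=(L,k(t),b_3).$$
The function $k$ is nonincreasing and $k(0)=a_2$. For small $T$ the set $E(T)$ contains points close to all corners. The one near $a$ gives $k(T)>k_0$. The one near $b$ shields $(L,a_2,b_3)$ in direction $3$. The one near the corner attaining $m_1$ shields it in direction $2$.

Condition (b) holds by definition, and (d) holds with $c=b_3/2$ and large $M$. For (c), note that a point of $E_0$ with $x_2>k_0$ and $x_3>b_3$ belongs to $B(a)$. Thus $E(s)\subset A(0)$, where
$$A(\rho)=B(R,R,b_3)\cup B(R,k_0,R)\cup B\big(a_1,k(s)-\rho/a_1,R\big).$$
The moving face is covered by $1$-rulings of length $a_1$. So $A$ is an outer barrier until $k(s)-\rho/a_1$ reaches $k_0$. This cannot happen for $s+\rho\le T$, because $k(T)>k_0$. Hence $k(t)\le k(s)-(t-s)/a_1$, which is (c) with $\delta=1/a_1-1/L$.

It remains to show $p(t)\in E(t)$. Let $0<y<k(t)$ and pick $x\in E(t)$ with $x_1\ge0$, $x_2>y$ and $x_3>b_3$. For $\lambda<1$ a neighbourhood of $\lambda x$ lies in $E(\lambda^2t)$, by \eqref{eq:scaling}. If $\lambda$ is close to $1$, this neighbourhood contains a point shielding $(L,y,b_3)$ in direction $1$. By Remark \ref{rem:monotone}, the point $(L,y,b_3)\in B(b)$ is then shielded in all three directions up to time $\lambda^2t$. Lemma \ref{lem:shield}, applied to a constant curve with $I=\{1,2,3\}$, shows that it belongs to $E(\lambda^2t)$. Now let $\lambda\to1$ and $y\to k(t)$.
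\end{proof}

\begin{lemma}\label{lem:F}
Under (F) the hypotheses of Lemma \ref{lem:foot} can be satisfied.
\end{lemma}
\begin{proof}
Keep $b$ fixed and choose $L\in(a_1,b_1)$. Let $a(t)$ start at $a$ and solve
\begin{equation}\label{eq:rod}
a_j'=-\sum_{i\ne j,n}\frac1{a_i},\qquad1\le j\le n.
\end{equation}
Define
$$\alpha(t)=\int_0^t\sum_{i=2}^{n-1}\frac1{a_i},\qquad p(t)=\big(L-\alpha(t),\,a_2(t),\dots,a_{n-1}(t),\,b_n-\alpha(t)\big).$$
For small $T$, a point of $E(T)$ near $b$ shields all $a(t)$ and $p(t)$ in direction $n$. Lemma \ref{lem:shield} with $I=\{n\}$ gives $a(t)\in E(t)$.

Let $p^\varepsilon$ arise by replacing $a_i$ with $a_i-\varepsilon$, $2\le i<n$, in the definitions of $\alpha$ and $p$. Then $p^\varepsilon(0)\in B(b)$, and $a(t)$ shields $p^\varepsilon(t)$ in direction $1$. Inequality \eqref{eq:shield} holds for $p^\varepsilon$ with $I=\{1,n\}$. For $j=1,n$ it is an equality. For the other $j$ and small $\varepsilon$ it holds because of the term $1/a_1$ in \eqref{eq:rod}. Hence $p^\varepsilon(t)\in E(t)$, and $\varepsilon\to0$ proves (a).

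The function $-p_2'=\sigma(a)$ is increasing, so (c) holds with $\delta=\min_{[0,T]}(1/a_1-1/p_1)>0$. Let $M=b_1$, and let $c\in(0,b_n)$ exceed all those $\gamma_n$ which are less than $b_n$. By (F) we have $\alpha'<1/b_1$ and $p_n>c$ for small $T$. This gives (d).

Condition (b) follows once we know that
$$A(t)=B\big(a_1(t),\dots,a_{n-1}(t),R\big)\cup B\big(b_1,R,\dots,R,p_n(t)\big)\cup B(R,\dots,R,c)$$
is an outer barrier, since $E_0\subset A(0)$. On the faces $\xi_j=a_j(t)$, $j<n$, the uniform loading gives exactly the speed \eqref{eq:rod}. The only other moving face is $\xi_n=p_n(t)$, with speed $\alpha'$. Its points with $\xi_i>a_i(t)$ for some $2\le i<n$ lie on $1$-rulings of length $b_1$, and $1/b_1>\alpha'$. Almost all its other points satisfy $\xi_1>a_1(t)$ and lie on an $i$-ruling for each $2\le i<n$. On these rulings we put $g_i=1/a_i(t)$ for $\xi_i\le a_i(t)$ and $g_i=0$ beyond. Then $\sum_ig_i\ge\alpha'$ at these points as well.
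\end{proof}

\subsection{Loss of rectilinearity}

In three dimensions the conditions of Theorem \ref{thm:loss} cover exactly the facets that break. This leads to the main result.

\begin{theorem}\label{thm:main}
Let $E_0=B(\cC)\subset\R^3$ be a centred polytope in general position. There is $T>0$ such that the following holds.
\begin{enumerate}
\item[(i)] If every facet is calibrable, then $E(t)=B(\cC(t))$ for $0\le t\le T$, where each coordinate of each corner decreases at the rate $v$ of the corresponding facet.
\item[(ii)] Otherwise $E(t)$ is not rectilinear for any $t\in(0,T]$.
\end{enumerate}
Case (ii) occurs if and only if $E_0$ has a pocket or an unbalanced frame.
\end{theorem}
\begin{proof}
The last assertion is Lemma \ref{lem:facets}. A pocket gives (P). For an unbalanced frame we may assume that it is orthogonal to $e_3$ and that $a_2>b_1$, which gives (F). So (ii) follows from Theorem \ref{thm:loss}.

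In case (i) the table of facets defines a smooth system of ordinary differential equations. For a short time its solution preserves the order of all coordinates, hence the types of the facets and the balance of the frames. A $1$-ruling passes through a generic point of the facet $\xi_3=b_3$ if and only if $\cH=\emptyset$ or $\xi_2>m_2$, and then its length is $b_1$. The same holds with the axes permuted. Thus the uniform loading sums to $v$ on caps, terraces and strips. On frames we use \eqref{eq:frame} instead, with $\xi_i$ in place of $|x_i|$. Then $w=\sum_ig_i$ a.e. So $B(\cC(t))$ is both an inner and an outer barrier, and it equals $E(t)$ by Lemma \ref{lem:barrier}.
\end{proof}

\begin{remark}
General position cannot be dropped. For $a=(2,1,5)$ and $b=(2,3,4)$ the two boxes share a facet in $\{x_1=2\}$. Solve the equations that belong to two boxes with $a_1<b_1$, $a_2<b_2$, $a_3>b_3$. Initially $a_1'=-1$ and $b_1'=-7/12$. So for small $t>0$ we do have $a_1<b_1$, and the frame is balanced. The proof of (i) shows that this is the flow. The shared facet breaks and the set stays rectilinear, as in the first example of \cite{BNP}.
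\end{remark}

\subsection{An explicit solution with curved faces}

For an open set of pairs of boxes the new shape can be written down. Let $E_0=B(a)\cup B(b)\subset\R^3$, where
\begin{equation}\label{eq:params}
a_1<b_1<a_2<b_2,\qquad a_3>b_3,\qquad\frac1{a_2}>\frac1{b_2}+\frac1{b_3}.
\end{equation}
An example is $a=(1,3,9)$, $b=(2,7,8)$. Starting from these values, let $a(t)$ solve \eqref{eq:rod} and let $b(t)$ solve
$$b_1'=-\frac1{b_2}-\frac1{b_3},\qquad b_2'=-\frac1{b_1}-\frac1{b_3},\qquad b_3'=-\frac1{b_1}.$$
Put $\alpha(r)=\int_0^r1/a_2$ and $\beta(s)=\int_0^s1/b_1$, and define
\begin{align*}
\gamma(r,s)&=\big(b_1(s)-\alpha(r),\ a_2(r)-\beta(s),\ b_3(0)-\alpha(r)-\beta(s)\big),\\
\theta(r,s)&=r+s-\alpha(r)\beta(s).
\end{align*}
The parameters $(r,s)$ range over a small neighbourhood of the origin.

\begin{theorem}\label{thm:explicit}
Assume \eqref{eq:params}. For all sufficiently small $t>0$
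$$E(t)=B(a(t))\cup B(b(t))\cup\bigcup_{r,s\ge0,\ \theta(r,s)=t}B(\gamma(r,s)),$$
and the boundary of $E(t)$ is not contained in finitely many planes.
\end{theorem}
\begin{proof}
We have $\partial_r\theta=\gamma_2/a_2(r)$ and $\partial_s\theta=\gamma_1/b_1(s)$, and both are close to $1$. Hence $\{r,s\ge0,\ \theta=t\}$ is an arc from $(0,t)$ to $(t,0)$ with Lipschitz dependence on $t$. For $t=0$ the right-hand side is $E_0$. The field $X=a_2(r)\gamma_1\partial_r-b_1(s)\gamma_2\partial_s$ is tangent to the arcs, and
$$X\gamma_1=b_1\gamma_2\Big(\frac1{b_2}+\frac1{b_3}\Big)-\gamma_1,\qquad X\gamma_2=\gamma_2-\frac{a_2}{a_1}\gamma_1,\qquad X\gamma_3=\gamma_2-\gamma_1,$$
with $a$ evaluated at $r$ and $b$ at $s$. By \eqref{eq:params}, near the origin the first two expressions are negative and the third is positive. Put $\eta(t)=b_3(0)-\alpha(t)$. Then $\gamma$ runs monotonically from $(b_1(t),a_2(0)-\beta(t),b_3(t))$ to $(b_1(0)-\alpha(t),a_2(t),\eta(t))$.

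The horizontal sections of $\{D\le0\}$ are therefore quadrants. Their apex is $(b_1,b_2)$ up to height $b_3$, then $(\gamma_1,\gamma_2)$ at height $\gamma_3\in(b_3,\eta]$, and finally $(a_1,a_2)$ up to height $a_3$. So $\Sigma(t)$ has seven flat faces, with rulings of the following lengths.
\begin{center}
\small
\begin{tabular}{ccccccc}
$\xi_1=a_1$ & $\xi_2=a_2$ & $\xi_3=a_3$ & $\xi_1=b_1$ & $\xi_2=b_2$ & $\xi_3=b_3$ & $\xi_3=\eta$\\ \hline
$a_2$ & $a_1$ & $a_1,a_2$ & $b_2,b_3$ & $b_1,b_3$ & $b_1$ & $a_2$
\end{tabular}
\end{center}
On each of them the speed is the sum of the reciprocal lengths.

There are two further faces. The first is $\{\xi_1\le\gamma_1,\ (\xi_2,\xi_3)=(\gamma_2,\gamma_3)\}$, which has only $1$-rulings, of length $\gamma_1$. The second is $\{\xi_2\le\gamma_2,\ (\xi_1,\xi_3)=(\gamma_1,\gamma_3)\}$, which has only $2$-rulings, of length $\gamma_2$. Their speeds are $1/\gamma_1$ and $1/\gamma_2$, because
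\begin{equation}\label{eq:char}
\frac{\partial_s(\gamma_2,\gamma_3)}{\partial_s\theta}=-\frac{(1,1)}{\gamma_1},\qquad\frac{\partial_r(\gamma_1,\gamma_3)}{\partial_r\theta}=-\frac{(1,1)}{\gamma_2}.
\end{equation}
Thus $w=\sum_ig_i$ a.e., and Lemma \ref{lem:barrier} proves the formula.

Since $X\gamma_3\ne0$, the pair $(y,t)=(\gamma_3,\theta)$ is a real analytic coordinate system near the origin. Write $\gamma_1=U(y,t)$ and $\gamma_2=W(y,t)$ on a small rectangle around $(b_3(0),0)$. Both functions are strictly decreasing in $y$, and the first identity in \eqref{eq:char} becomes
\begin{equation}\label{eq:pde}
U\,\partial_tW=\partial_yW-1 .
\end{equation}
Suppose that $\partial E(t_k)$ lies in finitely many planes for a sequence $t_k\downarrow0$. Then $U(\cdot,t_k)$ and $W(\cdot,t_k)$ are affine on an interval. By analyticity $\partial_y^2U$ and $\partial_y^2W$ vanish on the whole rectangle. For fixed $t$ the right-hand side of \eqref{eq:pde} is now a nonzero constant. The left-hand side is a product of two affine functions, one of them nonconstant. This is impossible.
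\end{proof}

\section{Conclusion}\label{sec:conclusion}

By \cite{KSS,LMM} the ROF model respects a fixed rectilinear grid in every dimension. The geometric flow that it generates loses rectilinearity in every dimension $n\ge3$. For centred polytopes in general position in $\R^3$ this happens immediately if and only if a facet breaks. The proof compares the retreating wall with a hypothetical first step below it, at position $K_0$:
$$p_2(s)-\tau\sigma(p(s))-O(\tau^2)\ \stackrel{\eqref{eq:lower}}{\le}\ K_0\ \stackrel{\eqref{eq:upper}}{\le}\ p_2(s)-\tau\sigma(p(s))-\tau\delta .$$
The gap $\delta$ is positive because the rulings of the step are longer than those of the wall.

Our results concern centred sets and the mobility $\|\nu\|_{\ell^1}$. For $n\ge4$ we have only a sufficient condition, and curved faces have been established only under \eqref{eq:params}. The example in \cite{BNP} shows that a criterion for arbitrary rectilinear polytopes must involve more than calibrability.

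\end{document}
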